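# Online Maximization of Linear-Fractional Utilities Without a Denominator Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification under linear-fractional metrics, such as precision, the F-measure, and the Jaccard index. The best known bound on Expected Test Utility (ETU) regret assumes that the denominator of the metric is at least $\gamma>0$. Its leading term is $\gamma^{-2}n^{-1/2}$, and it grows with the square root of the probability-estimation error. We remove the assumption. On any test set presented in random order, and given exact probabilities, our algorithm loses $O(K^{-1/2})$ against every prediction sequence whose expected total denominator is $K$. The constant is universal, and unregularized precision is covered. When a denominator bound does hold, the ETU regret is $O((\gamma n)^{-1/2})$ plus a term linear in the estimation error. The coefficient of that term is $1/\gamma$ for a fixed estimator and $1/\gamma^2$ for one that changes over time. We prove matching lower bounds for these terms. We also show that a guarantee depending only on the comparator's denominator requires knowledge of the horizon, and is impossible for Population Utility (PU).

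## 1 Introduction

A screening system that flags a few cases out of millions is usually judged by a ratio, such as precision or the F-measure. The denominator of this ratio counts flagged or relevant cases, so it is small compared with the number of instances. Such linear-fractional (LF) metrics are often chosen for exactly this reason, and their guarantees should remain informative when the denominator is small.

There are two standard ways to evaluate them [Ye et al., 2012]. *Population Utility* (PU) scores the population confusion matrix of a classifier. *Expected Test Utility* (ETU) scores the predictions on a finite test set and averages over the labels. Kotłowski, Wydmuch, and Dembczyński [2026] study both in a protocol where predictions are sequential and irrevocable, and rely on a conditional probability estimator (CPE). Their algorithm, SOLO, handles LF metrics whose normalized denominator is at least $\gamma$. Its ETU bound becomes nontrivial only after about $\gamma^{-4}$ rounds. Neither this bound nor their distribution-dependent extension covers precision.

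This paper shows that what matters is the denominator of the *comparator*. With exact probabilities, an online algorithm can come within $O(K^{-1/2})$ of every prediction sequence with expected total denominator $K$, simultaneously for all $K$. For precision, this means competing with the $k$ most probable positives of the whole test set up to $O(k^{-1/2})$, for every $k$ at once.

**Our contribution.** We first prove this guarantee for every LF utility and every test set in random order (Theorem 3.1). We then obtain the ETU bounds in Table 1 (Theorem 3.2) and a corresponding PU bound (Theorem 3.3). Next, we show that the new ETU terms are optimal up to constants (Theorem 4.1). This includes a lower bound for label-adaptive algorithms, which Kotłowski et al. [2026] left open. Finally, we show that the comparator-dependent guarantee cannot be achieved without knowing the horizon, or by a returned classifier (Theorem 4.2).

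*Table 1: Order of the ETU regret with $m$ classes, denominator at least $\gamma$, and average CPE error $\xi\le1$.*

| | Sampling term | CPE term |
|---|---|---|
| Kotłowski et al. [2026], Theorem 4.2 | $\frac{1}{\gamma^2\sqrt n}+\frac{m^2}{\gamma^2 n}$ | $\sqrt{\xi/\gamma^3}$ |
| This paper, fixed CPE | $1/\sqrt{\gamma n}$ | $\xi/\gamma$ |
| This paper, changing CPE | $1/\sqrt{\gamma n}$ | $\xi/\gamma^2$ |

**Related work.** Busa-Fekete et al. [2015] prove consistency of an online threshold rule for the F-measure. Kotłowski et al. [2024] bound the regret for smooth concave utilities. The closest work is that of Kotłowski et al. [2026], whose protocol we adopt. Like them, we use the transform of Dinkelbach [1967]. Batch plug-in rules for LF metrics are analyzed by Chzhen [2019] and Della Vecchia [2026], among others.

Ratio objectives also occur in scheduling. Neely [2021] obtains matching $n^{-1/2}$ bounds for a ratio of expectations, using a Robbins–Monro iteration. Boursier et al. [2021] use an empirical root. Both rely on a positive expected denominator in every round. Our rate resembles that of the multiple-choice secretary problem [Kleinberg, 2005], but there the number of selections is given and the objective is a sum.

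Three of our ingredients have precedents. We solve a sample problem that includes the current input and exploit exchangeability, following Kesselheim et al. [2014]. We use an optimism bonus that depends on the horizon, as do Audibert and Bubeck [2009]. Acceptance standards that fall near the deadline are classical in optimal stopping [Chow et al., 1964].

## 2 Problem setup

Let $x\in\mathcal X$ be an input and $y\in\mathcal Y\subseteq\{0,1\}^m$ a multi-class or multi-label output, with $\eta(x)=\mathbb E[y\mid x]$. Write $\boldsymbol C(y,z)$ for the confusion matrix of a single prediction $z\in\mathcal Y$, extended affinely in $y$. Let $\mathcal C$ be the convex hull of these matrices.

In round $t=1,\dots,n$, where $n\ge2$, the learner receives $x_t$ and an estimate $\widehat\eta_t(x_t)\in\operatorname{conv}\mathcal Y$. It predicts $\widehat y_t$ and then observes $y_t$. Labels are independent given the inputs. The final confusion matrix is $\boldsymbol C_n=\frac1n\sum_t\boldsymbol C(y_t,\widehat y_t)$. A *fixed* CPE is one function chosen before the sequence starts. A *changing* CPE may depend on $t$ and on past inputs and labels.

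**Utility metrics.** An LF utility has the form
$$\psi(\boldsymbol C)=\frac{N(\boldsymbol C)}{D(\boldsymbol C)},\qquad N(\boldsymbol C)=\boldsymbol A\cdot\boldsymbol C,\qquad D(\boldsymbol C)=\boldsymbol B\cdot\boldsymbol C .$$
We use the normalization of Kotłowski et al. [2026]: $0\le N\le D\le1$ on $\mathcal C$, and all entries of $\boldsymbol A,\boldsymbol B$ lie in $[-1,1]$. We allow $D=0$, in which case $\psi$ takes an arbitrary fixed value in $[0,1]$. Put
$$a_x(z)=N(\boldsymbol C(\eta(x),z)),\qquad b_x(z)=D(\boldsymbol C(\eta(x),z)).$$
We abbreviate $a_t=a_{x_t}$ and $b_t=b_{x_t}$. A hat means that $\widehat\eta_t$ replaces $\eta$.

Let $\mathfrak c=1$ in the multi-class case and $\mathfrak c=2$ in the multi-label case, and define
$$e_t=\mathfrak c\,\|\widehat\eta_t(x_t)-\eta(x_t)\|_1,\qquad \mathcal E=\sum_{t=1}^n e_t,\qquad \xi=\mathbb E[\mathcal E]/n .$$
The true and estimated single-example matrices differ by $e_t$ in $\ell_1$ norm, so $|\widehat a_t-a_t|\le e_t$ and $|\widehat b_t-b_t|\le e_t$. In the notation of Kotłowski et al. [2026], $\xi=\mathfrak c\,\mathrm{Err}(\widehat\eta^n)$.

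**ETU and PU regret.** In the *random-order model*, an arbitrary unknown test set $x^{(1)},\dots,x^{(n)}$ is presented as $x_t=x^{(\pi(t))}$, where $\pi$ is a uniform permutation. A comparator $\boldsymbol z=(z_1,\dots,z_n)$ assigns a prediction to each member of the test set. Let $U(\boldsymbol z)$ be its expected utility over the labels, and let
$$K(\boldsymbol z)=\sum_i b_{x^{(i)}}(z_i),\qquad K_{\min}=\min_{\boldsymbol z}K(\boldsymbol z).$$

An i.i.d. sample is a random test set in random order. For i.i.d. data, let $\boldsymbol C(h)$ be the population confusion matrix of a randomized classifier $h$, and let $\widehat h_n$ be the classifier returned by the learner. Then
$$R_n^{\rm ETU}=\mathbb E\max_{\boldsymbol z}U(\boldsymbol z)-\mathbb E\,\psi(\boldsymbol C_n),\qquad R_n^{\rm PU}=\sup_h\psi(\boldsymbol C(h))-\mathbb E\,\psi(\boldsymbol C(\widehat h_n)).$$
The smallest population denominator is $\gamma_{\mathbb P}=\mathbb E\min_z b_x(z)$. If $D\ge\gamma$ on $\mathcal C$, then $\gamma_{\mathbb P}\ge\gamma$.

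Throughout, $\lesssim$ hides a universal constant, and $c>0$ is a universal constant that may change between occurrences.

## 3 Linear-Fractional Utilities Without a Denominator Bound

Define the Dinkelbach value and the *unavoidable loss* of round $t$ by
$$\Phi_t(\lambda)=\max_z\{a_t(z)-\lambda b_t(z)\},\qquad \ell_t=-\Phi_t(1),\qquad L_t=\sum_{i\le t}\ell_i .$$
The function $\Phi_t$ is nonincreasing and 1-Lipschitz, and $\Phi_t(0)\ge0$. For $\lambda\in[0,1]$,
$$0\le\ell_t\le\min_z b_t(z),\qquad 0\le\Phi_t(\lambda)+\ell_t\le1,\qquad |\widehat\Phi_t(\lambda)-\Phi_t(\lambda)|\le2e_t. \tag{1}$$

Errors in $\lambda$ have asymmetric effects. If $\lambda$ is too high, the surrogate value of a round is still at least $-\ell_t$. If it is too low, a few rounds can add enough mediocre predictions to dominate the final denominator. Our algorithm therefore approaches the root from above.

In the first half of the sequence, it uses an optimistic root computed on a recent window. Set $W_1=\{1\}$, and set $W_t=\{k+1,\dots,t\}$ when $2k\le t<4k$ with $k\in\{1,2,4,\dots\}$. The bonus is
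$$\beta_t(u)=\min\{u,\ (n/t)^{1/4}\sqrt u\}.$$

In the second half, $\lambda$ can only decrease. It follows the running ratio with a *credit* $q_t$ added to the numerator. The credit absorbs each new unavoidable loss and releases it gradually, so that one bad input does not cause an abrupt drop in $\lambda$. The credit is zero at the horizon.

---

**Algorithm 1** AMOR (amortized optimistic root)

Input: horizon $n$ and reserve $\rho\ge0$ (by default $\rho=0$). Set $n_0=\lfloor n/2\rfloor$, $N_0=-\rho$, $D_0=1+\rho$.

For $t=1,\dots,n$:

1. Observe $x_t$. If $t\le n_0$, let $\lambda_t$ be the largest $\lambda\in[0,1]$ satisfying $\sum_{i\in W_t}\widehat\Phi_i(\lambda)=-\beta_t\big(\sum_{i\in W_t}\widehat\ell_i\big)$.
2. Predict $\widehat y_t\in\operatorname{argmax}_z\{\widehat a_t(z)-\lambda_t\widehat b_t(z)\}$, breaking ties by a fixed rule.
3. Set $N_t=N_{t-1}+\widehat a_t(\widehat y_t)$ and $D_t=D_{t-1}+\widehat b_t(\widehat y_t)$.
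4. If $t=n_0$, set $q_t=1+2\rho-\sum_{i\le t}\widehat\Phi_i(\lambda_i)$ and $\lambda_{t+1}=(N_t+q_t)/D_t$.
5. If $t>n_0$, set
$$q_t=\frac{n-t}{n-t+2}\Big(q_{t-1}+\widehat\ell_t-\frac{\widehat L_t}{t}\Big),\qquad \lambda_{t+1}=\min\Big\{\lambda_t,\frac{N_t+q_t}{D_t}\Big\}.$$

---

The equation in step 1 has a solution by continuity, since $0\le\beta_t(u)\le u$. The algorithm is deterministic, and it uses neither the labels nor a denominator bound.

**Theorem 3.1 (Regret without a denominator bound).** *Run AMOR with a fixed CPE on any test set in random order. For every LF utility and every comparator with $K(\boldsymbol z)>0$,*
$$U(\boldsymbol z)-\mathbb E\,\psi(\boldsymbol C_n)\ \lesssim\ \frac1{\sqrt{K(\boldsymbol z)}}+\frac{\rho}{K(\boldsymbol z)}+\frac{(\mathcal E-\rho)_+}{1+K_{\min}} .$$

With an exact CPE and $\rho=0$, only the first term remains. For precision, $K(\boldsymbol z)$ is the number of positive predictions, which gives the top-$k$ guarantee in the introduction. If an upper bound on $\mathcal E$ is known, using it as the reserve removes $K_{\min}$ from the bound.

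**Theorem 3.2 (ETU regret).** *Run AMOR with $\rho=0$ on i.i.d. data.*

*(a) If the CPE is fixed and $\gamma_{\mathbb P}>0$, then*
$$R_n^{\rm ETU}\lesssim \frac1{\sqrt{\gamma_{\mathbb P}n}}+\frac{\xi}{\gamma_{\mathbb P}}.$$

*(b) If the CPE is changing and $D\ge\gamma>0$ on $\mathcal C$, then*
$$R_n^{\rm ETU}\lesssim \frac1{\sqrt{\gamma n}}+\frac{\xi}{\gamma^2}.$$

Part (b) makes the same assumptions on the data, the metric, and the CPE as Theorem 4.2 of Kotłowski et al. [2026]. It reduces the leading sampling term by a factor $\gamma^{3/2}$ and removes the term involving $m$. Their bound is below one only if $\xi\le\gamma^3$. In that range $\xi/\gamma^2\le\gamma\sqrt{\xi/\gamma^3}$, so the CPE term improves too.

For the binary $F_1$-measure with positive-class probability $p$, we have $\gamma_{\mathbb P}=p/2$. The sampling term in (a) is then of order $1/\sqrt{pn}$, compared with $1/(p^2\sqrt n)$ in their Theorem F.8.

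For population use, the ordinary plug-in rule suffices once its variance is bounded in terms of $\gamma_{\mathbb P}$.

**Theorem 3.3 (PU regret).** *Let the data be i.i.d. with $\gamma_{\mathbb P}>0$, and allow a changing CPE. Let $\widehat\lambda$ be the largest root of $\sum_{t\le n}\widehat\Phi_t$ in $[0,1]$. Return the rule in step 2 with parameter $\widehat\lambda$ and CPE $\widehat\eta_{n+1}$. Writing $e_{n+1}$ for the CPE error on a fresh input,*
$$R_n^{\rm PU}\lesssim\frac1{\sqrt{\gamma_{\mathbb P}n}}+\frac{\xi+\mathbb E\,e_{n+1}}{\gamma_{\mathbb P}}.$$

## 4 Lower Bounds

All our lower bounds use one family of utilities. There are three classes, with *grades* $1$, $1/2$, and $0$. An instance is *selected* if it is predicted to be in the first class. For $0<\gamma\le1/24$, define regularized graded precision by
$$\psi_\gamma(\boldsymbol C)=\frac{\frac12C_{11}+\frac14C_{21}}{\gamma+\frac12(C_{11}+C_{21}+C_{31})}.$$
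It satisfies our normalization, with $D\ge\gamma$. The algorithms below may randomize and may use past labels.

**Theorem 4.1 (Optimality of the rates).** *There are universal constants $c,k_0>0$ such that the following hold for $\psi_\gamma$.*

*(a) If $\gamma n\ge k_0$, every algorithm has $R_n^{\rm ETU}\ge c/\sqrt{\gamma n}$ on some distribution with an exact CPE. The same statement holds for $R_n^{\rm PU}$.*

*(b) If $\gamma n\ge k_0$ and $0<\xi_0\le\gamma$, every algorithm has $R_n^{\rm ETU}\ge c\,\xi_0/\gamma$ for some distribution and some fixed CPE with $\xi\le\xi_0$.*

*(c) Let $0<\xi_0\le\gamma^2$. Suppose an algorithm's ETU regret tends to zero on every distribution when the CPE is exact. Then, for all large $n$, it has $R_n^{\rm ETU}\ge c\,\xi_0/\gamma^2$ for some distribution and some changing CPE with $\xi\le\xi_0$.*

Thus the difference between the two parts of Theorem 3.2 is unavoidable. A changing CPE can hide the best instances early on and induce predictions that inflate the denominator.

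**Theorem 4.2 (Limits of comparator-dependent guarantees).** *Let $\omega(K)\to0$ as $K\to\infty$. There is $\gamma>0$ such that, for $\psi_\gamma$ with an exact CPE:*

*(a) no algorithm that is not told $n$ guarantees $U(\boldsymbol z)-\mathbb E\,\psi(\boldsymbol C_n)\le\omega(K(\boldsymbol z))$ for all randomly ordered test sets and all $\boldsymbol z$;*

*(b) no learner guarantees $\psi(\boldsymbol C(h))-\mathbb E\,\psi(\boldsymbol C(\widehat h_n))\le\omega\big(nD(\boldsymbol C(h))\big)$ for all $n$, all distributions, and all $h$.*

In particular, no online-to-batch conversion preserves Theorem 3.1.

## 5 Conclusion

Online LF maximization does not need a denominator bound, because the sampling error can be controlled by the comparator's own denominator. When a bound $\gamma$ is available and probabilities are exact, the horizon needed for ETU regret $\epsilon$ has optimal order $1/(\gamma\epsilon^2)$.

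Some limitations remain. Our constants are large and unoptimized, and we have not evaluated AMOR empirically. Unlike SOLO, it needs the horizon and stores up to $O(n)$ estimates. Our ETU analysis of changing CPEs still uses a global denominator bound.

## A Auxiliary Facts

**Lemma A.1 (Expectation of a ratio).** *Let $(X_i,Y_i)$ be independent pairs with $0\le X_i\le Y_i\le1$. Put $J=\sum_i\mathbb EX_i$ and $K=\sum_i\mathbb EY_i$. Let $R=\sum_iX_i/\sum_iY_i$, with any value in $[0,1]$ when the denominator vanishes. Then*
$$\frac J{1+K}\le\mathbb ER\le\frac{1+J}{1+K}.$$

*Proof.* We have $R\ge\sum_iX_i/(1+\sum_{j\ne i}Y_j)$. Independence and Jensen's inequality give the lower bound. Applying it to the pairs $(Y_i-X_i,Y_i)$ gives the upper bound. ∎

**Lemma A.2 (Partial sums in random order).** *Arrange $n$ fixed numbers from $[0,1]$, with sum $G$, in uniformly random order. Let $S_j$ be the partial sums. For $k\ge1$, $u,\alpha,\delta>0$, and, in (iii), $0<r<G$:*

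*(i) $\mathbb P\big(\exists j\ge k:\ |\sqrt{S_j/j}-\sqrt{G/n}|\ge u\big)\le2e^{-ku^2}$;*

*(ii) $\mathbb P\big(\exists j:\ |S_j-jG/n|>\alpha+j\delta/n\big)\lesssim\min\{G/(\alpha\delta),\,G/\delta\}$;*

*(iii) $\mathbb P\big(\exists j:\ S_j<jr/n-\alpha\big)\lesssim\exp(-c\,\alpha(G-r)/r)$.*

*Proof.* The averages $S_j/j$ form a reverse martingale. By Hoeffding [1963, Theorem 4], the expectation of a continuous convex function of $S_k$ is at most its value under sampling with replacement.

(i) These two facts and Doob's inequality give a maximal Chernoff bound. For a level $p$ on either side of $G/n$, the probability that some $S_j/j$ with $j\ge k$ lies at or beyond $p$ is at most $\exp(-k\,\mathrm{kl}(p\|G/n))$. Now use $\mathrm{kl}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$.

(ii) Let $k$ be a power of two and $s=k/n$. A violation with $k\le j<2k$ implies $|S_j/j-G/n|>\alpha/(2k)+\delta/n$. Since $\operatorname{Var}(S_k/k)\le G/(nk)$, Doob's inequality bounds its probability by $sG/(\alpha/2+s\delta)^2$. Summing separately over $s\le\alpha/\delta$ and $s>\alpha/\delta$ gives the first bound.

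For the second bound, assume $\delta\ge G$, as it is trivial otherwise. Only upward violations are then possible, and $\mathbb P(\max_jS_j/j>\delta/n)\le G/\delta$.

(iii) Put $\theta=\alpha(G-r)/r$. We may assume $\theta\ge1$. If $G>4r$, a violation requires $j\ge\alpha n/r$ and $S_j/j<G/(4n)$. Part (i) bounds its probability by $2e^{-\alpha G/(4r)}\le 2e^{-\theta/4}$.

If $G\le4r$, a violation with $k\le j<2k$ gives $0\le S_j/j<r/n-\alpha/(2k)$. With $s=k/n$, it follows that
$$\sqrt k\big(\sqrt{G/n}-\sqrt{S_j/j}\big)\ge\frac{\sqrt s\,(G-r)}{3\sqrt r}+\frac{\alpha}{4\sqrt{sr}} .$$
By (i), this has probability at most $2\exp(-\theta(y+1/y)/16)$, where $y=s(G-r)/\alpha$. As $k$ runs over powers of two, $y$ runs over a geometric sequence. Since $\theta(y+1/y)\ge\theta+(y+1/y)/2$, the sum is $\lesssim e^{-\theta/16}$. ∎

## B Upper Bounds: Proofs

We first analyze the optimistic roots (Lemma B.1) and the credit (Lemma B.2). We then bound the final parameter $\lambda_{n+1}$ (Proposition B.3) and convert that bound into the ETU guarantees. The PU bound comes last.

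In Sections B.1–B.3, fix a test set and a comparator with $K=K(\boldsymbol z)\ge1$. Put $v=K^{-1}\sum_ia_{x^{(i)}}(z_i)$ and $L=L_n$. These quantities do not depend on the order, and $L\le K\le n$. For $0<\epsilon\le v$, define
$$\mu=v-\epsilon,\qquad g_t=\Phi_t(\mu)+\ell_t\in[0,1],\qquad G=\sum_tg_t\ge L+\epsilon K. \tag{2}$$
The inequality follows by evaluating each maximum at the comparator's prediction.

We treat two regimes together.

- In the *exact* regime, $\widehat\eta_t=\eta$ and no denominator bound is assumed. Set $Z=\Delta=0$.
- In the *perturbed* regime, the CPE may change and $D\ge\gamma$ on $\mathcal C$. Set $Z=\mathcal E/\gamma$ and $\Delta=\mathcal E/(\gamma^2n)$.

In both regimes $\mathcal E\le Z$. Also $Z/D_{n_0}\le3\Delta$, because $n_0\ge n/3$.

### B.1 Optimistic roots

For $t\le n_0$, let $\lambda_t^\circ$ be the root in step 1 computed with the true $\eta$. Let $q^\circ=1+2\rho-\sum_{t\le n_0}\Phi_t(\lambda_t^\circ)$.

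**Lemma B.1 (The first half).**

*(i) $\mathbb E|q^\circ|\le1+2\rho+10\sqrt L$.*

*(ii) $\mathbb P(\min_t\lambda_t^\circ<\mu)\lesssim\exp(-c(\epsilon^2K)^{1/3})$.*

*(iii) $|q_{n_0}-q^\circ|\le26Z$ and $\min_t\lambda_t^\circ-72\Delta\le\lambda_{n_0+1}\le1$.*

*Proof.* Write $L(W)$ and $G(W)$ for the sums of $\ell_i$ and $g_i$ over $W$. Note that $|W_t|\ge t/2$.

(i) Let $X_t=\Phi_t(\lambda_t^\circ)$. Let $\mathcal G_t$ be generated by the unordered set $\pi(W_t)$ and by $\pi(t+1),\dots,\pi(n)$. Given $\mathcal G_t$, the root $\lambda_t^\circ$ is determined and $\pi(t)$ is uniform on $\pi(W_t)$. The root equation and the bound $\Phi_i^2\le|\Phi_i|\le\Phi_i+2\ell_i$ give
$$\mathbb E[X_t\mid\mathcal G_t]=-\frac{\beta_t(L(W_t))}{|W_t|},\qquad \mathbb E[X_t^2\mid\mathcal G_t]\le\frac{2L(W_t)}{|W_t|}.$$
By Jensen's inequality, the first quantity has expected absolute value at most $\sqrt{2L}\,n^{-1/4}t^{-3/4}$. These bounds sum to at most $4\sqrt{2L}$.

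Within a block $2k\le t<4k$, the centered variables $X_t-\mathbb E[X_t\mid\mathcal G_t]$ are reverse martingale differences with second moments at most $2L/n$. Their sum has expected absolute value at most $\sqrt{4kL/n}$. Only powers of two with $4k\le n$ occur, and the centered variable for $t=1$ is zero. The blocks therefore contribute at most $3.5\sqrt L$, which proves (i).

(ii) Put $\kappa=(n/t)^{1/4}$ and $W=W_t$. If $\lambda_t^\circ<\mu$, then $0\le G(W)<L(W)-\beta_t(L(W))$. This forces $L(W)>\kappa^2$, which excludes $t=1$. It also gives
$$\sqrt{L(W)}-\sqrt{G(W)}\ge\kappa/2 .$$
On the other hand, (2) and $L\le K$ give $\sqrt G-\sqrt L\ge\epsilon\sqrt K/3$.

In the block $2k\le t<4k$, the windows share their left endpoint and have lengths in $[k,3k)$. Put $s=k/n$. The two inequalities imply that, for either $(\ell_i)$ or $(g_i)$, the square root of the window average differs from the square root of the overall average by at least
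$$\frac c{\sqrt k}\big(s^{-1/4}+\epsilon\sqrt{Ks}\big).$$
By Lemma A.2(i), this happens somewhere in the block with probability at most $4\exp(-c(s^{-1/2}+\epsilon^2Ks))$. The expression $s^{-1/2}+\epsilon^2Ks$ is at least both $s^{-1/2}$ and $(\epsilon^2K)^{1/3}$, and hence at least their average. Summing over the dyadic values $s\le1$ proves (ii).

(iii) We claim that $\sum_{t\le n_0}|\lambda_t-\lambda_t^\circ|\le24Z$. This is trivial in the exact regime. In the perturbed regime, the function $\lambda\mapsto\sum_{i\in W_t}\Phi_i(\lambda)+\beta_t(L(W_t))$ decreases at rate at least $\gamma|W_t|$. Since $\beta_t$ is 1-Lipschitz, (1) shows that its estimated version differs from it by at most $4\sum_{i\in W_t}e_i$. Thus
$$|\lambda_t-\lambda_t^\circ|\le\frac{4}{\gamma|W_t|}\sum_{i\in W_t}e_i .$$
An index $i$ belongs to $W_t$ only if $i\le t<4i$. Hence $\sum_{t:\,i\in W_t}|W_t|^{-1}\le6$, which proves the claim.

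Lipschitzness of $\Phi_t$ now gives $|q_{n_0}-q^\circ|\le2\mathcal E+24Z\le26Z$. Finally, step 4 can be rewritten as
$$\lambda_{n_0+1}=\frac{1+\rho+\sum_{t\le n_0}\widehat b_t(\widehat y_t)\lambda_t}{1+\rho+\sum_{t\le n_0}\widehat b_t(\widehat y_t)} .$$
This weighted average is at most $1$ and at least $\min_t\lambda_t^\circ-24Z/D_{n_0}$. ∎

### B.2 Release of the credit

Let $Q_t=\widehat L_t-q_t$ be the loss released by time $t$. The next lemma is deterministic. It turns a bound on deviations measured from the horizon into a bound on every interval.

**Lemma B.2 (Smooth release).** *Let $\alpha,\delta>0$ and $d_t=\alpha+\delta(n-t)/n$. Suppose that $|q_{n_0}|\le\alpha+\delta$ and $|\widehat L_t-tL/n|\le d_t$ for $n_0\le t\le n$. Then, for $n_0\le\sigma<T\le n$,*
$$Q_T-Q_\sigma\le(T-\sigma)\frac{L+12\delta}{n}+12\alpha .$$

*Proof.* Put $H_t=Q_t-tL/n$, $F_t=\widehat L_t-tL/n$, and $\theta_t=2/(n-t+2)$. For $t>n_0$, step 5 gives
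$$H_t=(1-\theta_t)\big(H_{t-1}+F_t/t\big)+\theta_tF_t .$$
Since $t\theta_t\ge1$ for these $t$, we can write $H_t=(1-\theta_t)H_{t-1}+\theta_tF_t'$ with $|F_t'|\le2d_t$.

We show by induction that $|H_t|\le4d_t$. Initially, $|H_{n_0}|\le d_{n_0}+\alpha+\delta\le3d_{n_0}$. With $j=n-t$, the inductive step is
$$|H_t|\le\frac{4j}{j+2}\Big(\alpha+\frac{\delta(j+1)}n\Big)+\frac4{j+2}\Big(\alpha+\frac{\delta j}n\Big)\le4d_t .$$
It follows that
$$|H_t-H_{t-1}|\le6\theta_td_{t-1}\le\frac{12\delta}n+\frac{12\alpha}{n-t+2}.$$
If $T-\sigma\le n-T$, summing these increments proves the claim. Otherwise,
$$H_T-H_\sigma\le4d_T+4d_\sigma\le8\alpha+12\delta(T-\sigma)/n,$$
which also proves it. ∎

### B.3 The final parameter

**Proposition B.3.** *Let $\lambda^+=\max\{\lambda_{n+1},0\}$. In both regimes,*
$$\mathbb E(v-\lambda^+)_+\lesssim\frac1{\sqrt K}+\frac\rho K+\mathbb E\Delta .$$

*Proof.* Write $\epsilon=w^4/\sqrt K$, and consider $\epsilon\le v$ with $w\ge w_0:=13\cdot168$. Define
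$$\Lambda=1+\rho+L,\qquad \alpha=\frac{\epsilon\Lambda}{168w},\qquad \delta=\min\Big\{\frac{\epsilon K}{24},\,\Lambda w^6\Big\},\qquad r=L+12\delta .$$
By (2), $n\ge K=w^8/\epsilon^2$, and $\epsilon\le1$,
$$G-r\ge\frac{\epsilon K}2,\qquad r\le13\Lambda w^6,\qquad \frac rn\le\frac{13\Lambda\epsilon^2}{w^2}\le\alpha. \tag{3}$$

Let $\tau$ be the first $t\ge n_0$ with $\lambda_{t+1}<\mu$, or $n$ if there is none. It is a stopping time for the history of indices, estimates, and labels. Consider the following events:

- $E_1$: $\min_t\lambda_t^\circ\ge\mu$.
- $E_2$: $|q^\circ|\le\delta$.
- $E_3$: $|L_t-tL/n|\le\alpha+\delta(n-t)/n$ for all $t$.
- $E_4$: $1+\rho+L_{n_0}\ge\Lambda/(12w)$.
- $E_5$: $\sum_{t=\tau+1}^Tg_t\ge(T-\tau)r/n-\alpha$ for all $\tau\le T\le n$.

*Probabilities of the events.* Lemma B.1(ii) gives $\mathbb P(E_1^c)\lesssim e^{-cw}$. Lemma B.1(i) gives $\mathbb E|q^\circ|\le6\Lambda$, so
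$$\mathbb P(E_2^c)\le6w^{-6}+\mathbb P(|q^\circ|>\epsilon K/24).$$

For $E_3$, apply Lemma A.2(ii) to the reversed sequence $(\ell_t)$. If $\delta=\epsilon K/24$, then $L/(\alpha\delta)\lesssim w^{-7}$. Otherwise $L/\delta\le w^{-6}$.

The event $E_4$ is certain if $L\le w$. Otherwise its failure implies $L_{n_0}<L/12\le n_0L/(4n)$. By Lemma A.2(i), this has probability at most $2e^{-L/12}\le2e^{-w/12}$.

Given the history at time $\tau$, the remaining inputs are in uniformly random order. Hence $(g_{\tau+1},\dots,g_n)$ has the same conditional law as $(g_n,\dots,g_{\tau+1})$, and
$$\mathbb P(E_5^c)\le\mathbb P\big(\exists j:\ g_n+\dots+g_{n-j+1}<jr/n-\alpha\big)\lesssim e^{-cw}.$$
The last step uses Lemma A.2(iii) and the bound $\alpha(G-r)/r\ge cw$, which follows from (3). Altogether,
$$\mathbb P\Big(\bigcup_iE_i^c\Big)\lesssim w^{-6}+\mathbb P(|q^\circ|>\epsilon K/24). \tag{4}$$

*The bound on their intersection.* Assume that all five events hold. Put $\lambda=\lambda_{n+1}$ and $\mu'=\min\{\mu,\lambda_{n_0+1}\}$. By $E_1$ and Lemma B.1(iii), $\mu'\ge\mu-72\Delta$.

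Suppose that $\lambda<\mu'$. Let $T$ be the first $t\ge n_0$ with $\lambda_{t+1}=\lambda$. Then $T>n_0$, $T\ge\tau$, and $N_T+q_T=\lambda D_T$. Put $\sigma=\max\{n_0,\tau-1\}$, so that $\sigma<T$. By construction,
$$N_\sigma+q_\sigma\ge\lambda_{\sigma+1}D_\sigma\ge\mu'D_\sigma .$$
For $t>n_0$ we have $\lambda\le\lambda_t\le1$, and so $\widehat a_t(\widehat y_t)-\lambda\widehat b_t(\widehat y_t)\ge\widehat\Phi_t(\lambda_t)$. Summing from $\sigma+1$ to $T$ gives
$$0=N_T+q_T-\lambda D_T\ge(\mu'-\lambda)D_\sigma+\sum_{t=\sigma+1}^T\big(\widehat\Phi_t(\lambda_t)+\widehat\ell_t\big)-(Q_T-Q_\sigma).$$
Every summand is nonnegative. For $t>\tau$ we have $\lambda_t<\mu$, so the summand is at least $g_t-4e_t$.

By $E_2$, $E_3$, (1), and Lemma B.1(iii), Lemma B.2 applies with $\alpha+26Z$ in place of $\alpha$. Using $E_5$ and (3), we obtain
$$(\mu'-\lambda)D_{n_0}\le(T-\tau+1)\frac rn+12(\alpha+26Z)-\sum_{t=\tau+1}^Tg_t+4\mathcal E\le14\alpha+316Z .$$
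Since $D_{n_0}\ge1+\rho+\widehat L_{n_0}$, the event $E_4$ gives $14\alpha\le\epsilon D_{n_0}+2\mathcal E$. Hence $\mu'-\lambda\le\epsilon+954\Delta$, which is also true when $\lambda\ge\mu'$. We conclude that
$$\lambda_{n+1}\ge v-2\epsilon-1026\Delta .$$

*Integration.* Let $Y=(v-\lambda^+-1026\Delta)_+$, so that $Y\le v$. For $w_0^4/\sqrt K\le\epsilon\le v$, the probability $\mathbb P(Y>2\epsilon)$ is bounded by (4). Integrating over $\epsilon$,
$$\mathbb EY\lesssim\frac{w_0^4}{\sqrt K}+\frac1{\sqrt K}\int_{w_0}^\infty w^{-3}\,dw+\frac{\mathbb E|q^\circ|}K\lesssim\frac1{\sqrt K}+\frac\rho K .$$
The last step uses Lemma B.1(i), $L\le K$, and $K\ge1$. ∎

### B.4 ETU regret

Let $J'=\sum_ta_t(\widehat y_t)$ and $K'=\sum_tb_t(\widehat y_t)$, and note that $K'\ge K_{\min}$. Since $q_n=0$, we have $N_n\ge\lambda_{n+1}D_n$. If $\lambda_{n+1}\in[0,1]$, replacing the estimates by true values gives
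$$J'-\lambda_{n+1}(1+K')\ge(1+\lambda_{n+1})(\rho-\mathcal E).$$
Therefore
$$\frac{J'}{1+K'}\ge\lambda^+-\frac{2(\mathcal E-\rho)_+}{1+K_{\min}}. \tag{5}$$
This also holds when $\lambda_{n+1}<0$, since then $\lambda^+=0$. For the comparator, Lemma A.1 gives
$$U(\boldsymbol z)\le v+1/K. \tag{6}$$

*Proof of Theorem 3.1.* For a fixed CPE, $\mathcal E$ does not depend on the order. The regret is at most one, so we may assume $K\ge2$. Then
$$\frac{\mathcal E}K\le\frac\rho K+\frac{2(\mathcal E-\rho)_+}{1+K_{\min}}, \tag{7}$$
and we may also assume $\mathcal E\le K/2$. The comparator's estimated denominator and ratio then satisfy $\widehat K\ge K/2\ge1$ and $\widehat v\ge v-2\mathcal E/K$.

The trajectory depends only on the order and on $\widehat\eta$. We can therefore apply Proposition B.3 in the exact regime, with $\widehat\eta$ in the role of $\eta$. This gives
$$v-\mathbb E\lambda^+\lesssim\frac1{\sqrt K}+\frac{\rho+\mathcal E}K .$$
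Given the order, the predictions are fixed, so Lemma A.1 yields $\mathbb E[\psi(\boldsymbol C_n)\mid\pi]\ge J'/(1+K')$. Combining these two bounds with (5)–(7) proves the theorem. ∎

*Proof of Theorem 3.2.* Generate the sample by drawing an i.i.d. test set and permuting it independently. Condition on the test set, and let $\boldsymbol z$ maximize $U$.

(a) The variable $K_{\min}$ has mean $n\gamma_{\mathbb P}$ and variance at most $n\gamma_{\mathbb P}$. It is below $n\gamma_{\mathbb P}/2$ with probability at most $\min\{1,4/(n\gamma_{\mathbb P})\}\le2/\sqrt{n\gamma_{\mathbb P}}$. Bound the regret by one on this event, apply Theorem 3.1 on its complement, and take expectations.

(b) We may assume $\gamma n\ge1$. Since $K\ge K_{\min}\ge\gamma n$, Proposition B.3, (5), and (6) give
$$\mathbb E\,U(\boldsymbol z)-\mathbb E\frac{J'}{K'}\lesssim\frac1{\sqrt{\gamma n}}+\frac\xi{\gamma^2}.$$
The predictions may now depend on past labels through the CPE, so we replace Lemma A.1 by a martingale argument. Let
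$$M_t=\sum_{i\le t}\big(N(\boldsymbol C(y_i,\widehat y_i))-a_i(\widehat y_i)\big),\qquad V_t=\gamma n+\sum_{i\le t}b_i(\widehat y_i).$$
Define $M_t'$ like $M_t$, using $D$ and $b_i$. Since $\psi(\boldsymbol C_n)=(J'+M_n)/(K'+M_n')\in[0,1]$ and $V_n\le2K'$,
$$\Big|\psi(\boldsymbol C_n)-\frac{J'}{K'}\Big|\le\frac{|M_n|+|M_n'|}{K'}\le\frac{2(|M_n|+|M_n'|)}{V_n}.$$

Condition on everything observed before $y_t$. Then $V_t$ is determined, and the increment of $M_t$ has mean zero and variance at most $V_t-V_{t-1}$. Hence
$$\mathbb E\frac{M_t^2}{V_t^2}\le\mathbb E\frac{M_{t-1}^2}{V_{t-1}^2}+\mathbb E\Big[\frac1{V_{t-1}}-\frac1{V_t}\Big].$$
Summing gives $\mathbb E[M_n^2/V_n^2]\le1/(\gamma n)$, and the same holds for $M_n'$. Replacing $J'/K'$ by $\psi(\boldsymbol C_n)$ thus costs at most $4/\sqrt{\gamma n}$. ∎

### B.5 PU regret

*Proof of Theorem 3.3.* The function $\Phi(\lambda)=\mathbb E\Phi_1(\lambda)$ is continuous and strictly decreasing, with $\Phi(0)\ge0\ge\Phi(1)$. Given the sample, let $\bar e$ be the conditional mean of $e_{n+1}$.

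The population confusion matrix of every classifier satisfies $N-\widehat\lambda D\le\Phi(\widehat\lambda)$ and $D\ge\gamma_{\mathbb P}$. That of the returned classifier satisfies $N-\widehat\lambda D\ge\Phi(\widehat\lambda)-4\bar e$. Its regret is therefore at most
$$\frac{\min\{|\Phi(\widehat\lambda)|,\gamma_{\mathbb P}\}+4\bar e}{\gamma_{\mathbb P}} .$$

Fix $0<u\le\gamma_{\mathbb P}$. If $\Phi(\widehat\lambda)>u$, the nonrandom solution $\lambda_u$ of $\Phi(\lambda_u)=u$ lies in $(\widehat\lambda,1]$. Then $\sum_t\widehat\Phi_t(\lambda_u)\le0$, so $\frac1n\sum_t\Phi_t(\lambda_u)\le2\mathcal E/n$. Thus either $4\mathcal E/n\ge u$, or this average deviates from its mean by at least $u/2$. By (1),
$$\operatorname{Var}\Phi_1(\lambda_u)\le u+2\mathbb E\ell_1\le3\gamma_{\mathbb P}.$$
The case $\Phi(\widehat\lambda)<-u$ is symmetric. Chebyshev's inequality gives
$$\mathbb P(|\Phi(\widehat\lambda)|>u)\le\mathbb P(4\mathcal E/n\ge u)+\min\Big\{1,\frac{24\gamma_{\mathbb P}}{nu^2}\Big\}.$$
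Integrating over $u$ yields $\mathbb E\min\{|\Phi(\widehat\lambda)|,\gamma_{\mathbb P}\}\le4\xi+2\sqrt{24\gamma_{\mathbb P}/n}$. ∎

## C Lower Bounds: Proofs

We record three tools and then prove Theorems 4.1 and 4.2. Throughout, $k=2\gamma n$.

First, suppose the sample has $P$ instances of grade $1$, and $M$ instances of grade $1/2$ are selected. Then
$$\psi_\gamma\le f(P,M):=\frac12+\frac{P-k}{2(P+M+k)}. \tag{8}$$
Equality holds if all instances of grade $1$ and none of grade $0$ are selected. The same formula applies to population utilities, with masses multiplied by $n$. When the inputs determine the labels, the ETU benchmark is the best realized utility, so the loss against it is nonnegative on every sample.

Second, the Cauchy–Schwarz inequality gives, for every event $E$,
$$\mathbb P_1^n(E)^2\le\mathbb P_2^n(E)\,\big(1+\chi^2(\mathbb P_1\|\mathbb P_2)\big)^n. \tag{9}$$
This remains true if $E$ also depends on the learner's independent randomness.

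Third, inputs reveal their grades unless we call them *ambiguous*. An ambiguous input is uniform on $[0,1]$. To *hide* its grade, divide $[0,1]$ into $n^3$ equal cells and assign each cell grade $0$ or $1$ by an independent fair coin. With probability at least $1-1/n$, no cell occurs twice in the sample, and the hidden grades then behave as fresh fair coins. The uninformative estimate $(1/2,0,1/2)$ has $\ell_1$ error one on these inputs. A lower bound averaged over the assignments holds for some fixed assignment.

### C.1 Proof of Theorem 4.1

(a) We use a midpoint argument of the kind used for multisecretary problems [Arlotto and Gurvich, 2019]. Give each of the grades $1$ and $1/2$ probability $2\gamma$. For large $k$, Chebyshev's inequality shows that, with probability at least $1/2$, the first $n_0$ rounds satisfy two conditions. They contain at least $k/4$ instances of grade $1/2$, and their count of grade $1$ is within $2\sqrt k$ of its mean.

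Given such a history, the Berry–Esseen theorem shows that each of the events $P-k\in[\sqrt k,2\sqrt k]$ and $k-P\in[\sqrt k,2\sqrt k]$ has probability at least $c$. On the first, it is optimal to select no instance of grade $1/2$. On the second, it is optimal to select all of them. By time $n_0$, the algorithm has either selected or rejected at least $k/8$ such instances. On one of the two events, its $M$ therefore differs from the optimal value $M^\star$ by at least $k/8$.

With probability tending to one as $k$ grows, grades $1$ and $1/2$ each occur at most $2k$ times. Hence, with probability at least $c$, the loss is at least
$$\frac{|P-k|\,|M-M^\star|}{2(P+M+k)(P+M^\star+k)}\ge\frac1{400\sqrt k}.$$

For PU we use a two-point argument, as in Theorem 4.4 of Kotłowski et al. [2026]. Give grade $1$ probability $(k\pm\sqrt k)/n$ and grade $1/2$ probability $k/n$. By (8), a classifier that selects grade $1/2$ with probability at least $1/2$ loses at least $c/\sqrt k$ under the plus sign. Every other classifier loses at least $c/\sqrt k$ under the minus sign. The $\chi^2$-divergences between the two distributions are $O(1/n)$. By (9), one of these two errors has probability at least $c$.

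(b) If $\xi_0/\gamma\le1/\sqrt{\gamma n}$, use (a). Otherwise $\xi_0n\ge\sqrt{\gamma n}$ is large. Give mass $2\gamma$ to revealed grade $1$, mass $\xi_0$ to ambiguous inputs with hidden grades, and the rest to revealed grade $0$. Let the CPE be uninformative on ambiguous inputs and exact elsewhere, so that $\xi=\xi_0$.

Let $u$ count the rejected instances of grade $1$, and let $u'$ count the selected instances of grade $0$. Each decision on a fresh ambiguous input is wrong with conditional probability $1/2$. Thus, with probability at least $1/2$, we have $u+u'\ge\xi_0n/4$ and $k/2\le P\le2k$. The optimum is then $p=P/(P+k)\in[1/3,2/3]$, and the loss equals
$$\frac{(1-p)u+pu'}{P+k-u+u'}\ge\frac{u+u'}{3(3k+u+u')}\ge c\,\frac{\xi_0}\gamma .$$

(c) Give ambiguous inputs mass $12\gamma\le1/2$, and give the rest to grade $1/2$.

In the first environment, an ambiguous input has true conditional distribution $(1/2,0,1/2)$, and the CPE is exact. If $V$ instances are selected, the utility is
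$$\frac12+\frac{Y-k/2}{V+k},$$
where $Y$ is the sum of $(\text{grade}-1/2)$ over the selected instances. This is a martingale sum with $\mathbb E|Y|\le\sqrt n$, so its contribution vanishes as $n\to\infty$. Selecting everything is a comparator. Vanishing regret therefore forces $V/n\to1$ in probability.

Put $s=\xi_0/(12\gamma)\le\gamma$. It follows that, with probability tending to one, the algorithm selects at least $sn/3$ instances of grade $1/2$ in the first $\lfloor sn\rfloor$ rounds.

In the second environment, the ambiguous inputs have hidden grades. The CPE agrees with that of the first environment for $\lfloor sn\rfloor$ rounds and is exact afterwards. Thus $\xi\le12\gamma s=\xi_0$. Averaged over the assignments, the law of the initial history is within $1/n$ in total variation of its law in the first environment. So again $M\ge sn/3$ with probability tending to one.

Here $P/n\to6\gamma$ in probability, so the benchmark tends to $3/4$. By (8), the regret is at least
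$$\frac14-\frac{2\gamma}{8\gamma+s/3}-o(1)=\frac s{4(24\gamma+s)}-o(1)\ge\frac{\xi_0}{1200\gamma^2}-o(1).$$
This proves (c). ∎

### C.2 Proof of Theorem 4.2

Fix an integer $k\ge2$ with $\omega(2k)<1/256$. Take $\gamma=1/(2j)$ and $n=kj$, so that $2\gamma n=k$. We show that neither guarantee can hold along a sequence $j\to\infty$. Both then fail for all large $j$.

(a) On a test set of $j$ instances of grade $1/2$, selecting $M_0$ of them gives utility $\frac12-\frac1{2(M_0+1)}$. The comparator that selects all of them has $K\ge j/2$. The guarantee therefore forces $M_0\to\infty$ in probability.

Now take a test set of size $n$ with $3k$ instances of grade $1$ and the rest of grade $1/2$. The optimum is $3/4$, attained with $K=2k$. The first $j$ inputs all have grade $1/2$ with probability tending to $(1-1/k)^{3k}\ge1/64$. On this event, an algorithm that is not told the horizon behaves as on the first test set. Its final utility is then at most $f(3k,M_0)$, which tends to $1/2$ in probability. Its expected loss is thus at least $1/256-o(1)$, contradicting the choice of $k$.

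(b) Let grade $1$ have probability $3k/n$ under $\mathbb P_1$ and $k/(2n)$ under $\mathbb P_2$. Under both, the remaining mass has grade $1/2$. For large $j$, we have $\chi^2(\mathbb P_1\|\mathbb P_2)\le25k/n$. Let $M/n$ be the probability with which the returned classifier selects an input of grade $1/2$.

Under $\mathbb P_1$, the optimum is $3/4$, attained with $nD=2k$. By the guarantee and Markov's inequality, the returned utility is at least $5/8$ with probability at least $1/2$. This utility is at most $f(3k,M/2)$, so $M\le8k$ on that event. By (9),
$$\mathbb P_2^n(M\le8k)\ge e^{-25k}/4 .$$

Under $\mathbb P_2$, every classifier has utility at most $1/2$. Those with $M\le8k$ have utility at most $f(k/2,8k)=\frac12-\frac1{38}$. The classifier that selects everything has $nD\ge n/2$, and its utility tends to $1/2$. The expected loss against it is at least $e^{-25k}/152-o(1)$, whereas the guarantee requires that this loss be at most $o(1)$. ∎
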